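# GLOBAL TOPOLOGY OPTIMIZATION FOR STOKES FLOW VIA SUBMODULAR MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Key words.** Topology optimization, Stokes flow, global optimization, submodularity, complexity

**AMS subject classifications.** 49Q10, 76D07, 90C26, 90C60

**Abstract.** We study the minimization of the total potential power of a two- or three-dimensional Stokes flow with bounded inverse permeability and bounded source term, on a rectangular design region at positive distance from the boundary. The objective is shown to be submodular, up to an arbitrarily small defect, once finitely many moments of the drag force are fixed. Consequently, apart from a trivial degenerate case, the unregularized binary problem with a volume constraint can be solved to global accuracy $\varepsilon$ with a number of state solves that is polynomial in $1/\varepsilon$. If the volume is priced instead of constrained, any submodular regularization may be added. For all prices outside a set of prescribed small measure, the exact global minimizers among cellwise constant designs with finitely many values are then found with polynomially many state solves. The degrees of the polynomials are large and depend on the data, but not on the regularization. For a random price and a slightly randomized source term, $O(N^3\log^3N)$ state solves suffice with high probability for binary designs on $N$ cells.

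## 1. Introduction.

Topology optimization for fluids asks for the distribution of fluid and solid in a design region $\Omega$ that minimizes a flow-dependent cost. In density based approaches, a design is a function $\rho$ with the value $1$ in the fluid and $-1$ in the solid. One considers

$$\min_\rho\ J(\alpha(\rho))+R(\rho)\quad\text{s.t.}\quad \operatorname{vol}(\rho):=\frac12\int_\Omega(\rho+1)\,dx\le V,\tag{1.1}$$

where $\alpha(\rho)$ is an inverse permeability and $R$ collects regularization and penalty terms.

For Stokes flow, the problem with $R=0$ goes back to Borrvall and Petersson [3]. Phase field and perimeter terms are analyzed in [8]. Haubner, Neumann and Ulbrich [9] describe binary designs by a sphere constraint and a penalized box constraint. They regularize with an $H^\sigma$-norm, which admits cellwise constant designs. Their convergence result [9, Theorem 5.1] presupposes global solutions, whereas the available algorithms yield local ones [9, Remark 5.3].

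This gap is common to the whole field. Deflation [16] finds several local minimizers but does not guarantee that the best one is among them. Trust-region methods [1] aim at stationary points, and exact convex relaxations [5] apply once the state is frozen. Branch-and-bound methods and convex underestimators [19, 13] provide lower bounds without a polynomial bound on the effort. The run-time bounds for complete search in Hilbert spaces [10] are not polynomial in the accuracy either. We are not aware of a published polynomial bound for binary Stokes topology optimization. In this paper we prove such bounds, with and without regularization.

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain and let $\Omega$ be an open box with $\overline\Omega\subset D$. Outside $\Omega$, the inverse permeability is a prescribed function $a_{\rm ext}\in L^\infty(D)$ with $a_{\rm ext}\ge0$ and $a_{\rm ext}=0$ on $\Omega$. Inside, it ranges over

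$$\mathcal A:=\{a\in L^\infty(\Omega):0\le a\le\bar\alpha\},\qquad 0<\bar\alpha<\infty.$$

Let $f\in L^\infty(D)^d$, and let $u_D\in H^{1/2}(\partial D)^d$ have zero total flux. With the viscosity normalized to one, the total potential power is

$$J(a):=\min\Big\{\int_D\tfrac12|\nabla u|^2+\tfrac12(a_{\rm ext}+a)|u|^2-f\cdot u\,dx\ :\ u\in H^1(D)^d,\ \operatorname{div}u=0,\ u|_{\partial D}=u_D\Big\}.\tag{1.2}$$

The minimizer $u_a$ solves

$$-\Delta u+(a_{\rm ext}+a)u+\nabla\pi=f,\qquad\operatorname{div}u=0\quad\text{in }D.\tag{1.3}$$

We call $D,\Omega,a_{\rm ext},\bar\alpha,f,u_D$ the *flow data*. A *state solve* is the solution of (1.3) for one coefficient, source term and boundary datum. We count state solves, evaluations of $R$ and arithmetic operations. Finitely many constants and smooth fields, independent of the accuracy and of the mesh, are regarded as precomputed.

For a functional $S$ on a set of functions that is closed under pointwise maxima $\vee$ and minima $\wedge$, put

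$$[S](\rho,\rho'):=S(\rho\vee\rho')+S(\rho\wedge\rho')-S(\rho)-S(\rho').$$

Then $S$ is *submodular* if $[S]\le0$. Perimeters, phase field energies and squared $H^\sigma$-norms with $0<\sigma<1$ are submodular. In the above setting we obtain the following results.

- Let $R=0$, let the designs be binary, and let $0<V<|\Omega|$. Exclude the trivial case in which the solid fits into the zero set of $u_0$. Then (1.1) can be solved in function space to global accuracy $\varepsilon$ with effort polynomial in $1/\varepsilon$ (Theorem 6.5). The degree depends on the flow data and on $V$. No uniqueness, regularity or second-order condition is assumed for the solutions.
- Let $R$ be submodular, let $\alpha$ be nonincreasing and Lipschitz, and replace the constraint by a price $\lambda\operatorname{vol}(\rho)$. For $\lambda$ outside a set of measure $\delta$, all global minimizers among designs with $n$ values on $N$ cells are found with effort polynomial in $Nn$ (Theorem 4.3). The degree depends on $\delta$, the flow data, $\alpha$ and the range of the densities, but not on $R$.
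- Suppose, in addition, that the price is drawn from an interval and the source term is slightly perturbed at random. Then, with high probability, $O(\log(Nn))$ submodular minimizations suffice (Theorem 5.1).

For scalar elliptic equations, submodularity is a consequence of the maximum principle; see [4], and [15] for related work. The Stokes system has no such principle, and incompressibility forces a return flow around any localized jet. Our main observation is that the Stokeslet minus its *Poisson* average is nevertheless a positive semidefinite matrix at every point. Up to a small error, the remainder of the Green operator is a positive semidefinite operator of finite rank, which can be handled by enumeration.

Several ingredients have precedents. Splittings of Stokes mobilities into two positive semidefinite operators are used in [7], although here positivity is needed pointwise. Enumeration over a few concave directions goes back to [20], and random perturbations of low-rank concave problems are studied in [11]. The use of minimality to control the free boundary in Section 6 is in the spirit of the scalar theory in [14].

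Section 2 constructs the splitting of the Green operator, and Section 3 derives the approximate submodularity of the objective. Sections 4 and 5 treat the problem with a volume price. Section 6 is devoted to the volume constraint.

## 2. On the Green operator of the generalized Stokes equations.

In Sections 2 and 3, constants depend only on the flow data. We write $(\cdot,\cdot)$ for the $L^2$-inner product, $\|\cdot\|_p$ for the $L^p$-norm and $\|\cdot\|_{\rm Lip}$ for the norm of $W^{1,\infty}(\Omega)$. Coefficients and forces are extended by zero.

Let $G_aF$ solve (1.3) with source $F$ and zero boundary values, and put $G:=G_0$. The operators $G_a$ are compact, self-adjoint, positive semidefinite and uniformly bounded on $L^2(D)^d$. The Stokeslet is

$$\Gamma(z)=\frac1{4\pi}\Big(-\log|z|\,I+\frac{z\otimes z}{|z|^2}\Big)\quad(d=2),\qquad\Gamma(z)=\frac1{8\pi}\Big(\frac I{|z|}+\frac{z\otimes z}{|z|^3}\Big)\quad(d=3).$$

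We fix boxes $\Omega\Subset\Omega'\Subset\Omega''\Subset D$.

**Lemma 2.1** (Interior estimates). *For all $a\in\mathcal A$ and all $F\in L^2(\Omega')^d$,*

$$\|u_a\|_{W^{1,\infty}(\Omega')}\le C,\qquad\|G_aF\|_{W^{1,\infty}(\Omega')}\le C\|F\|_\infty,\qquad\|G_aF-\Gamma*F\|_{H^2(\Omega')}\le C\|F\|_1.\tag{2.1}$$

*Proof.* Let $u\in H^1(D)^d$ solve (1.3) with a source $F\in L^2(D)^d$. The field $u-\Gamma*(F-(a_{\rm ext}+a)u)$ solves the homogeneous Stokes equations in $D$. It is therefore biharmonic, and its derivatives on $\Omega''$ are bounded by its $L^1(D)$-norm. Convolution with $\Gamma$ maps $L^2(D)$ into $H^2(\Omega'')$. Hence

$$\|u-\Gamma*F\|_{H^2(\Omega'')}\le C(\|u\|_2+\|F\|_1).\tag{2.2}$$

Since $d\le3$, this gives $\|u\|_{L^\infty(\Omega'')}\le C(\|u\|_2+\|F\|_2)$. Thus $(a_{\rm ext}+a)u$ is bounded on $\Omega''$. As $\nabla\Gamma$ is locally integrable and smooth off the origin, the same representation yields $\|u\|_{W^{1,\infty}(\Omega')}\le C(\|u\|_2+\|F\|_\infty)$. Together with the energy estimate, this proves the first two claims.

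We have also shown that $G_a$ maps $L^2(D)$ into $L^\infty(\Omega')$. By symmetry, $\|G_aF\|_2\le C\|F\|_1$ for $F\in L^2(\Omega')^d$, and (2.2) gives the third claim. ∎

For $t>0$ let $P_t(z)=c_d\,t\,(t^2+|z|^2)^{-(d+1)/2}$ be the Poisson kernel, with Fourier transform $e^{-t|\xi|}$. Define

$$Z_t:=\Gamma-P_t*\Gamma.$$

**Lemma 2.2** (Positivity of the near field). *For $z\neq0$, the symmetric matrix $Z_t(z)$ is positive semidefinite. Moreover,*

$$|Z_t(z)|\le Ct^{1/4}|z|^{-5/4}\qquad\text{for }0<|z|\le\operatorname{diam}D.\tag{2.3}$$

*Proof.* Consider $X(z):=z\otimes z/|z|^{d+1}$, a kernel known from the ray transform of vector fields [18]. It is homogeneous of degree $1-d$, equivariant under orthogonal maps and divergence free in the sense of distributions. Its trace is $|z|^{1-d}$. Hence $\hat X(\xi)=\kappa\,\Pi(\xi)/|\xi|$ with some $\kappa>0$, where $\Pi(\xi)=I-\xi\otimes\xi/|\xi|^2$. Therefore

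$$Y_t:=\frac1\kappa\int_0^tP_\tau*X\,d\tau$$

has the Fourier transform $(1-e^{-t|\xi|})\Pi(\xi)/|\xi|^2$.

The transform of $\partial_j\Gamma$ is $i\xi_j\Pi(\xi)/|\xi|^2$, so $\nabla Y_t=\nabla Z_t$. Thus $Z_t-Y_t$ is a constant matrix. By scaling, it equals $t^{2-d}$ times its value at $t=1$. Both $Z_t$ and $Y_t$ tend to zero in $L^1_{\rm loc}$ as $t\to0$, so this constant vanishes.

Since $X\ge0$ and $P_\tau\ge0$, we obtain $Z_t=Y_t\ge0$. Finally,

$$\kappa\operatorname{tr}Z_t(z)=\int_0^t(\tau^2+|z|^2)^{(1-d)/2}\,d\tau\le|z|^{7/4-d}\int_0^t\tau^{-3/4}\,d\tau,$$

which implies (2.3). ∎

**Lemma 2.3** (Splitting of the Green operator). *Let $0<t\le1$ and $k=\lceil t^{-d(d+1)/2}\rceil$. There exist smooth solenoidal fields $\psi_1,\dots,\psi_k$ on $\mathbb R^d$, independent of $f$ and $u_D$, with the following property. Define*

$$B:\mathbb R^k\to L^2(\Omega)^d,\quad Bv:=\sum_iv_i\psi_i|_\Omega,\qquad HF:=(GF)|_\Omega-BB^*F.$$

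*Then, for $F\in L^2(\Omega)^d$,*

$$\|HF-Z_{2t}*F\|_{L^\infty(\Omega)}\le Ct^{1/2}\|F\|_1,\tag{2.4}$$

$$\|Bv\|_2\le C|v|,\qquad\|BB^*F\|_{\rm Lip}+\|HF\|_{\rm Lip}\le C\|F\|_\infty.\tag{2.5}$$

*Proof.* Fix a smooth radial cutoff $0\le\zeta\le1$ that equals one near the origin and satisfies $\overline\Omega+\operatorname{supp}\zeta\subset\Omega'$. Put $TF:=(\zeta P_t)*F$.

*Step 1: For $F,F'\in L^2(\Omega)^d$ it holds*

$$|(F,GF')-(TF,GTF')-(F,Z_{2t}*F')|\le Ct^{1/2}\|F\|_1\|F'\|_1.\tag{2.6}$$

On $\Omega'$ write $GF=\Gamma*F+WF$. The semigroup property of $P_t$ gives

$$(F,\Gamma*F')-(P_t*F,\Gamma*P_t*F')=(F,Z_{2t}*F').$$

The tail $P_t*F-TF$ is bounded by $Ct\|F\|_1(1+|x|)^{-d-1}$. Its convolution with $\Gamma$ is therefore bounded by $Ct\|F\|_1\log(2+|x|)$. Hence replacing $P_t*$ by $T$ in the last identity causes an error of at most $Ct\|F\|_1\|F'\|_1$.

The operator $W$ is symmetric. By (2.1), it maps $L^1(\Omega')$ into $H^2(\Omega')\hookrightarrow C^{1/2}(\overline{\Omega'})$. Moreover, $|(F-TF,\varphi)|\le Ct^{1/2}\|F\|_1\|\varphi\|_{C^{1/2}}$. Applying this to both terms of

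$$(F,WF')-(TF,WTF')=(F-TF,WF')+(F'-TF',WTF)$$

proves (2.6).

*Step 2: Reduction to finite rank.* Let $\mu_1\ge\mu_2\ge\dots$ be the positive eigenvalues of $G$, with orthonormal eigenfields $\varphi_i\in H_0^1(D)^d$. These fields are solenoidal. Comparison with the Dirichlet Laplacian by the min-max principle gives $\mu_i\le Ci^{-2/d}$. Let $G^{(k)}$ be the spectral truncation of $G$ to the first $k$ eigenfields, so that $\|G-G^{(k)}\|\le Ct^{d+1}$.

Put $\psi_i:=\sqrt{\mu_i}\,(\zeta P_t)*\varphi_i$. Then $BB^*=T^*G^{(k)}T$, which shows $\|B\|\le C$. We have

$$\|\zeta P_t\|_2\le Ct^{-d/2},\qquad\|\nabla(\zeta P_t)\|_2\le Ct^{-1-d/2}.$$

Thus $T^*GT-BB^*$ has norm at most $Ct$ from $L^1$ to $L^\infty$, and at most $C$ from $L^\infty$ to $W^{1,\infty}$. The first bound and (2.6) give (2.4). The second bound, (2.1) and $\|\zeta P_t\|_1\le1$ give (2.5). ∎

## 3. On the submodularity of the reduced objective.

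The function $|z|^{-5/4}$ is locally square integrable. By (2.3) and (2.4), the self-adjoint operator $H$ therefore has norm at most $Ct^{1/4}$ from $L^2(\Omega)$ to $L^\infty(\Omega)$, and from $L^1(\Omega)$ to $L^2(\Omega)$. We fix $t_0\in(0,1]$ such that $\bar\alpha\|H\|\le\frac12$ on both $L^2$ and $L^\infty$ whenever $t\le t_0$. From now on $t\le t_0$.

For $a\in\mathcal A$ and $v\in\mathbb R^k$ define, on $\Omega$,

$$H_a:=(I+Ha)^{-1}H,\qquad M_a:=a(I+Ha)^{-1},\qquad u_{a,v}:=(I+Ha)^{-1}(u_0-Bv),$$

$$J_v(a):=J(0)+\tfrac12|v|^2+\tfrac12\big(u_0-Bv,M_a(u_0-Bv)\big),\qquad y(a):=B^*(au_a).\tag{3.1}$$

The vector $y(a)$ consists of $k$ moments of the drag force $au_a$. The field $u_{a,v}$ is the velocity obtained when the contribution of these moments is frozen at the value $v$.

**Lemma 3.1** (Expansion of the objective). *Let $a,a'\in\mathcal A$, $b=a'-a$, $u=u_{a,v}$ and $u'=u_{a',v}$. Then $u'=u-H_{a'}(bu)$ and*

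$$J_v(a')-J_v(a)=\tfrac12(bu,u')=\tfrac12(bu,u)-\tfrac12\big(bu,H_{a'}(bu)\big).\tag{3.2}$$

*The same identities hold with $J,u_a,u_{a'},G_{a'}$ in place of $J_v,u,u',H_{a'}$.*

*Proof.* The first identity follows from $(I+Ha')u'=(I+Ha)u$. By symmetry of $H$,

$$2J_v(a')-2J_v(a)=(a'u',u+H(au))-(au,u'+H(a'u'))=(bu,u').$$

For $J$, subtracting the two state equations gives $u_{a'}=u_a-G_{a'}(bu_a)$. The expansion follows by inserting this into the quadratic functional in (1.2). ∎

**Lemma 3.2** (Approximate comparison principle). *For $a\in\mathcal A$, estimate (2.4) also holds for $H_a$. For all Lipschitz fields $u$ and all nonnegative $b,b'\in L^\infty(\Omega)$,*

$$\big(bu,H_a(b'u)\big)\ge-Ct^{1/4}\|u\|_{\rm Lip}^2\|b\|_1\|b'\|_1.\tag{3.3}$$

*Proof.* We have $H_a=H-HaH_a$. The last term maps $L^1$ through $L^2$ into $L^\infty$ with norm at most $Ct^{1/2}$, which proves the first claim.

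For a symmetric matrix $Z$ and vectors $p,p'$,

$$p\cdot Zp'=\tfrac14(p+p')\cdot Z(p+p')-\tfrac14(p-p')\cdot Z(p-p').\tag{3.4}$$

Hence Lemma 2.2 yields

$$u(x)\cdot Z_{2t}(x-x')u(x')\ge-Ct^{1/4}\|u\|_{\rm Lip}^2|x-x'|^{3/4}.$$

Multiplying by $b(x)b'(x')$, integrating and using the first claim gives (3.3). ∎

**Theorem 3.3.** *There are constants $C_0,C_1$ such that the following holds for all $t\le t_0$.*

(a) *For $a\in\mathcal A$ there is a symmetric matrix $Q_a$ with $I\le Q_a\le C_0I$ and*

$$J_v(a)=J(a)+\tfrac12(v-y(a))\cdot Q_a(v-y(a))\qquad\text{for all }v\in\mathbb R^k.\tag{3.5}$$

*An evaluation of $J_v(a)$ takes $k+1$ state solves.*

(b) *There is a polytope $\mathcal V\subset\mathbb R^k$ that contains a ball of a fixed positive radius, depending on $t$, around every $y(a)$, and such that*

$$[J_v](a,a')\le C_1t^{1/4}\|(a-a')_+\|_1\|(a'-a)_+\|_1\qquad\text{for }v\in\mathcal V,\ a,a'\in\mathcal A.\tag{3.6}$$

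*Moreover, $\|u_{a,v}\|_{\rm Lip}\le C$ for these $v$ and $a$.*

*Proof.* (a) Since $M_a=\sqrt a\,(I+\sqrt aH\sqrt a)^{-1}\sqrt a$, we have $0\le M_a\le2\bar\alpha$. Thus $v\mapsto J_v(a)$ is quadratic with Hessian $Q_a=I+B^*M_aB$, which lies between $I$ and $C_0I$. Its gradient is $v-B^*(au_{a,v})$.

On $\Omega$ it holds

$$u_a=u_0-G(au_a)=u_0-By(a)-H(au_a).$$

Hence $u_{a,y(a)}=u_a$, and the gradient vanishes at $y=y(a)$. By Lemma 3.1,

$$J_y(a)-J(0)=\tfrac12|y|^2+\tfrac12(u_0-By,au_a)=\tfrac12(au_0,u_a)=J(a)-J(0).$$

This proves (3.5).

Let $\tilde M_a:=a-aG_aa=(I+aG)^{-1}a$. The resolvent identity $M_a-\tilde M_a=\tilde M_aBB^*M_a$ implies $Q_a^{-1}=I-B^*\tilde M_aB$. Therefore (3.5) requires only $u_a$ and the $k$ fields $G_a(a\psi_i)$.

(b) By (2.1) and (2.5), the norm $|v|+\|Bv\|_{\rm Lip}$ is at most some constant $C'$ at all points $y(a)$. Let $\mathcal V$ be a polytope between the balls of radii $C'+1$ and $C'+2$ of this norm.

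For $v\in\mathcal V$, the Neumann series gives $\|u_{a,v}\|_\infty\le C$. Then $u_{a,v}=u_0-Bv-H(au_{a,v})$ and (2.5) give $\|u_{a,v}\|_{\rm Lip}\le C$. The map $a\mapsto J_v(a)$ is smooth near $\mathcal A$ in $L^\infty(\Omega)$. By (3.2) and (3.3),

$$J_v''(a)[b,b']=-\big(bu_{a,v},H_a(b'u_{a,v})\big)\le C_1t^{1/4}\|b\|_1\|b'\|_1\qquad\text{for }b,b'\ge0.$$

With $b=(a-a')_+$ and $b'=(a'-a)_+$ we have

$$[J_v](a,a')=\int_0^1\!\!\int_0^1J_v''(a\wedge a'+\tau b+\tau'b')[b,b']\,d\tau\,d\tau',$$

and (3.6) follows. ∎

## 4. Global solutions for a given price of the fluid volume.

We fix $\bar\rho>0$ and a nonincreasing function $\alpha:[-\bar\rho,\bar\rho]\to[0,\bar\alpha]$ with Lipschitz constant $L_\alpha$.

**Assumption 1.** The set $\mathcal L$ is a nonempty set of measurable functions $\rho:\Omega\to[-\bar\rho,\bar\rho]$ that is closed under $\vee$ and $\wedge$. The functional $R:\mathcal L\to\mathbb R$ is submodular and bounded from below.

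For a price $\lambda\in\mathbb R$ we consider

$$\min_{\rho\in\mathcal L}\ E_\lambda(\rho):=J(\alpha(\rho))+R(\rho)+\lambda\operatorname{vol}(\rho).\tag{4.1}$$

All volumes lie in a fixed interval $\mathcal W$ of length $\bar\rho|\Omega|$.

Let $\mathcal L_{N,n}$ denote the functions that are constant on each of $N$ congruent cells and take values among $n\ge2$ equidistant points from $-\bar\rho$ to $\bar\rho$. We use two known facts. A submodular function on $\mathcal L_{N,n}$ can be minimized exactly with a number of evaluations and arithmetic operations polynomial in $Nn$ [17]. For $n=2$, $O(N^3\log^2N)$ evaluations suffice [12].

**Lemma 4.1** (Quadratic growth for most prices). *Let $\beta>0$. For every $\lambda\in\mathbb R$ outside a set of measure at most $96\beta\bar\rho|\Omega|$, there is $w^*\in\mathcal W$ with*

$$E_\lambda(\rho)\ge\inf E_\lambda+8\beta(\operatorname{vol}(\rho)-w^*)^2\qquad\text{for all }\rho\in\mathcal L.\tag{4.2}$$

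*Proof.* The function $\phi(\lambda)=\inf E_\lambda$ is concave with slopes in $\mathcal W$. Hence $-\phi''$ is a measure of mass at most $\bar\rho|\Omega|$. Let $K=1/(16\beta)$. By the Hardy–Littlewood maximal inequality, every $\lambda$ outside a set of measure $6\bar\rho|\Omega|/K$ satisfies

$$-\phi''([\lambda-\tau,\lambda+\tau])\le K\tau\qquad\text{for all }\tau>0.$$

For such $\lambda$, the derivative $w^*=\phi'(\lambda)$ exists, and for all $\tau\in\mathbb R$

$$E_\lambda(\rho)+\tau\operatorname{vol}(\rho)\ge\phi(\lambda+\tau)\ge\phi(\lambda)+\tau w^*-\tfrac K2\tau^2.$$

The choice $\tau=(w^*-\operatorname{vol}(\rho))/K$ gives (4.2). ∎

**Lemma 4.2** (Reduction to ordered competitors). *Let $S$ be submodular. If $S(\rho)\ge S(\rho^*)+c\|\rho-\rho^*\|_1^2$ whenever $\rho\ge\rho^*$ or $\rho\le\rho^*$, then this inequality holds for all $\rho$ with $c/2$ in place of $c$.*

*Proof.* Use $S(\rho)+S(\rho^*)\ge S(\rho\vee\rho^*)+S(\rho\wedge\rho^*)$ and $p^2+q^2\ge(p+q)^2/2$. ∎

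Given $\delta>0$, put $\beta:=\delta/(96\bar\rho|\Omega|)$ and fix $t\le t_0$ with $2C_1L_\alpha^2t^{1/4}\le\beta$. This determines $k$ and $\mathcal V$. For $v\in\mathcal V$ and $w\in\mathcal W$ define

$$S_{v,w}(\rho):=J_v(\alpha(\rho))+R(\rho)+\lambda\operatorname{vol}(\rho)-\beta(\operatorname{vol}(\rho)-w)^2.\tag{4.3}$$

The map $\alpha$ exchanges $\vee$ and $\wedge$, and

$$[(\operatorname{vol}-w)^2](\rho,\rho')=\tfrac12\|(\rho-\rho')_+\|_1\|(\rho'-\rho)_+\|_1.$$

By (3.6), every $S_{v,w}$ is therefore submodular. In the rest of this section and in Section 5, constants may also depend on $\delta$, $\bar\rho$ and $L_\alpha$. They never depend on $\mathcal L$, $R$ or $\lambda$.

**Theorem 4.3.** *Let $\delta>0$ and let Assumption 1 hold. There is a set $\mathcal E\subset\mathbb R$ of measure at most $\delta$, depending on the instance, with the following properties.*

(a) *Let $\varepsilon\in(0,1)$. Minimizing at most $C\varepsilon^{-(k+1)/2}$ of the submodular functions (4.3), each to accuracy $\varepsilon/C$, yields a design $\rho$ and a number $e\le\inf E_\lambda$. If $\lambda\notin\mathcal E$, then $E_\lambda(\rho)-e\le\varepsilon$.*

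(b) *If $\mathcal L=\mathcal L_{N,n}$ and $\lambda\notin\mathcal E$, then all global minimizers of (4.1) are found by $C(Nn)^{2(k+1)}$ submodular minimizations. The total effort is polynomial in $Nn$.*

*Proof.* Let $\mathcal E$ be the exceptional set of Lemma 4.1, and let $\phi=\inf E_\lambda$. For $r\in(0,1)$ choose $r$-nets of $\mathcal V$ and of $\mathcal W$, with at most $Cr^{-k-1}$ pairs of net points. For each pair compute $\rho_{v,w}$ with $S_{v,w}(\rho_{v,w})\le\inf S_{v,w}+r^2$. Return the candidate with the smallest value of $E_\lambda$, together with

$$e:=\max_w\min_vS_{v,w}(\rho_{v,w})-(1+C_0/2)r^2.$$

*Step 1: It holds $e\le\phi$.* Let $\rho$ and $w$ be arbitrary, and let $v$ be a net point closest to $y(\alpha(\rho))$. By (3.5), $S_{v,w}(\rho)\le E_\lambda(\rho)+C_0r^2/2$. Hence, for every $w$,

$$\min_vS_{v,w}(\rho_{v,w})\le\phi+(1+C_0/2)r^2.\tag{4.4}$$

*Step 2: The gap closes for $\lambda\notin\mathcal E$.* Choose a net point $w$ with $|w-w^*|\le r$. By (4.2),

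$$\beta(\operatorname{vol}(\rho)-w)^2\le\tfrac14(E_\lambda(\rho)-\phi)+2\beta r^2.$$

Since $J_v\ge J$, it follows for all $v$ and $\rho$ that

$$S_{v,w}(\rho)-\phi\ge\tfrac34(E_\lambda(\rho)-\phi)-2\beta r^2.$$

Thus $e\ge\phi-Cr^2$. By (4.4), some candidate satisfies $E_\lambda\le\phi+Cr^2$. Choosing $r^2$ as a small multiple of $\varepsilon$ proves (a).

*Step 3: Every global minimizer is close to a candidate.* Let $\lambda\notin\mathcal E$, let $\rho^*$ be a global minimizer, and put $v^*=y(\alpha(\rho^*))$. By (4.2), $\operatorname{vol}(\rho^*)=w^*$. The function $S^*:=S_{v^*,w^*}$ satisfies

$$S^*(\rho)\ge S^*(\rho^*)+\beta(\operatorname{vol}(\rho)-w^*)^2.\tag{4.5}$$

If $\rho\ge\rho^*$ or $\rho\le\rho^*$, the last term equals $\frac\beta4\|\rho-\rho^*\|_1^2$. By Lemma 4.2, $S^*(\rho)\ge S^*(\rho^*)+\frac\beta8\|\rho-\rho^*\|_1^2$ for all $\rho$.

For the net points closest to $v^*$ and $w^*$, (3.5) gives $|S_{v,w}-S^*|\le Cr$ on $\mathcal L$. Therefore

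$$\|\rho_{v,w}-\rho^*\|_1\le C\sqrt r.$$

Distinct elements of $\mathcal L_{N,n}$ have distance at least $2\bar\rho|\Omega|/(Nn)$. If $r$ is a small multiple of $(Nn)^{-2}$, then $\rho_{v,w}=\rho^*$. This proves (b). ∎

*Remark 4.4.* Every integral of a pointwise function of $\rho$ is submodular. So are the total variation, the Dirichlet integral and $\iint K(x,x')|\rho(x)-\rho(x')|^2$ for any kernel $K\ge0$. Assumption 1 thus covers the binary limit problem [9, (5.2)] with $H^\sigma$-regularization and priced volume. It also covers the Lagrangian of the relaxation [9, (1.1)] on densities bounded by $\bar\rho$. The constants in Theorem 4.3 are independent of the penalty parameter, the regularization weight, the order $\sigma$ and the localization of the kernel.

For $\lambda\ge0$, a minimizer $\rho$ of (4.1) is a global solution of (1.1) with $V=\operatorname{vol}(\rho)$. Not every $V$ needs to arise in this way.

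## 5. Logarithmic complexity for generic source terms.

The degree in Theorem 4.3 grows with $k$. A small perturbation of the source term removes this dependence.

By cutting off a stream function or a vector potential, we extend $\psi_i|_\Omega$ to a solenoidal field $\tilde\psi_i\in C_c^\infty(D)^d$. Put

$$f_i:=-\Delta\tilde\psi_i+a_{\rm ext}\tilde\psi_i,\qquad f^q:=f+\sum_iq_if_i\quad\text{for }q\in\mathbb R^k.$$

**Theorem 5.1.** *Let $\delta>0$, and let $q_0>0$ be sufficiently small. There is a constant $C$, which also depends on $q_0$, with the following property. Let $R$ be submodular on $\mathcal L_{N,n}$. Draw $\lambda$ uniformly from an interval of length one and, independently, $q$ uniformly from $[-q_0,q_0]^k$. With probability at least $1-2\delta$, a global minimizer of (4.1) with source term $f^q$ is found by $C\log(Nn)$ submodular minimizations. For $n=2$, this takes $O(N^3\log^3N)$ state solves.*

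*Proof.* *Step 1: The perturbation acts as a linear tilt.* Replacing $f$ by $f^q$ replaces $u_0$ by $u_0+Bq$ on $\Omega$ and leaves $B$ and $H$ unchanged. Apply Theorem 3.3(a) to $f^q$, and substitute $v+q$ for $v$ in (3.1). Up to a constant that depends only on $q$, the perturbed objective equals $\min_{v\in\mathbb R^k}\Phi(\rho,v)$, where

$$\Phi(\rho,v):=J_v(\alpha(\rho))+R(\rho)+\lambda\operatorname{vol}(\rho)+q\cdot v.$$

The minimum is attained at $y(a)-Q_a^{-1}q$ with $a=\alpha(\rho)$. This point lies in $\mathcal V$ if $q_0$ is small. Let $(\rho^*,v^*)$ minimize $\Phi$, with value $\phi=\phi(q)$, and put $w^*=\operatorname{vol}(\rho^*)$.

*Step 2: With probability at least $1-2\delta$ it holds*

$$\Phi(\rho,v)\ge\phi+4\beta(\operatorname{vol}(\rho)-w^*)^2+c|v-v^*|^2\qquad\text{on }\mathcal L_{N,n}\times\mathcal V.\tag{5.1}$$

Fix $\lambda$. The function $\phi$ is concave on $\mathbb R^k$ and has the supergradient $v^*$ at $q$, where $|v^*|\le C+|q|$. Hence $-\Delta\phi$ is a measure with uniformly bounded mass on bounded sets. By the maximal inequality, there is $K$ such that, outside a fraction $\delta$ of the cube,

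$$-\Delta\phi(B_\tau(q))\le K\tau^k\qquad\text{for all }\tau\le2.$$

For such $q$, the nonnegative convex function $h\mapsto\phi(q)+v^*\cdot h-\phi(q+h)$ has mean at most $C\tau^2$ on $B_\tau(0)$. Its supremum on $B_{\tau/2}(0)$ is at most $2^k$ times this mean. It is therefore bounded by $K'|h|^2$ for $|h|\le1$, where we may take $K'\ge\operatorname{diam}\mathcal V$. With $h=(v^*-v)/(2K')$ we get

$$\Phi(\rho,v)\ge\phi(q+h)-h\cdot v\ge\phi(q)+\frac{|v-v^*|^2}{4K'}.$$

For fixed $q$, Lemma 4.1 gives $\Phi\ge\phi+8\beta(\operatorname{vol}-w^*)^2$ outside a set of prices of measure $\delta$. The mean of the two inequalities is (5.1).

*Step 3: The distance to $(v^*,w^*)$ can be halved at bounded cost.* Put $\Theta(v,w):=\min S_{v,w}+q\cdot v$. From (5.1), and by testing with $\rho^*$, we obtain

$$c|v-v^*|^2-2\beta(w-w^*)^2\le\Theta(v,w)-\phi\le\tfrac{C_0}2|v-v^*|^2-\beta(w-w^*)^2.\tag{5.2}$$

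Suppose that $v^*$ and $w^*$ are known to lie in balls of radius $r$. Take $(r/M)$-nets of the intersections of these balls with $\mathcal V$ and $\mathcal W$. Let $(v',w')$ realize $\max_w\min_v\Theta$ on the nets. By (5.2),

$$-2\beta(r/M)^2\le\Theta(v',w')-\phi\le\tfrac{C_0}2(r/M)^2-\beta(w'-w^*)^2.$$

Thus $|w'-w^*|\le Cr/M$. The left inequality in (5.2) then gives $|v'-v^*|\le Cr/M$. For a fixed large $M$, the radius is halved by a bounded number of minimizations.

After $O(\log(Nn))$ such steps, $r$ is a small multiple of $(Nn)^{-2}$. Since (5.1) implies (4.5), Step 3 of the proof of Theorem 4.3 shows that the minimizer of $S_{v',w'}$ is $\rho^*$. ∎

## 6. Global solutions under the volume constraint.

We turn to the unregularized binary problem, for which no randomization is needed. Let $s=(1-\rho)/2$ be the indicator function of the solid, and let $\Sigma:=|\Omega|-V$. We write $j(s):=J(\bar\alpha s)$ and $j_v(s):=J_v(\bar\alpha s)$. The problem reads

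$$j^*:=\min\Big\{j(s):s\in L^\infty(\Omega;\{0,1\}),\ \int_\Omega s\,dx\ge\Sigma\Big\}.\tag{6.1}$$

**Assumption 2.** It holds $0<\Sigma<|\Omega|$ and $|\{x\in\Omega:u_0(x)=0\}|<\Sigma$.

If the second condition fails, placing the solid in the zero set of $u_0$ is optimal. If $f=0$ and $u_0\not\equiv0$ on $\Omega$, the condition holds because $u_0$ is analytic there.

Assumption 2 is in force throughout this section. Constants may depend on the flow data and on $\Sigma$, but not on the minimizer under consideration. With $g_s:=\frac{\bar\alpha}2|u_{\bar\alpha s}|^2$, definition (1.2) gives

$$j(s')\le j(s)+\int_\Omega g_s(s'-s)\,dx.\tag{6.2}$$

**Lemma 6.1** (Existence and threshold structure). *Problem (6.1) has a solution. Every solution $s^*$ satisfies $\int s^*=\Sigma$. With $g:=g_{s^*}$, there is $\lambda^*\in[c,C]$, where $c>0$, such that $g\le\lambda^*$ a.e. on $\{s^*=1\}$ and $g\ge\lambda^*$ a.e. on $\{s^*=0\}$.*

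*Proof.* By the direct method, the functional in (1.2) has a joint minimizer $(s,u)$ among feasible $s$ with values in $[0,1]$; compare [3]. Replacing $s$ by the indicator of a set of measure $\Sigma$ on which $|u|$ is smallest does not increase the value. This proves existence.

Let $s^*$ be a solution with state $u^*$. From $u_0=u^*+G(\bar\alpha s^*u^*)$ we get $\|s^*u_0\|_2\le C\|s^*u^*\|_2$. Assumption 2 therefore yields $\int gs^*\ge c>0$. By (6.2), $s^*$ minimizes $\int gs$ among feasible designs. Hence the constraint is active and a threshold $\lambda^*$ exists. It satisfies $\int gs^*/\Sigma\le\lambda^*\le\|g\|_\infty$. ∎

We fix a solution $s^*$ and the associated $u^*$, $g$ and $\lambda^*$.

**Lemma 6.2** (Lower bound for the Lagrangian). *For every binary $s$,*

$$j(s)-j^*-\lambda^*\int_\Omega(s-s^*)\,dx\ge-C\|s-s^*\|_1^2.$$

*Proof.* Let $m=\|s-s^*\|_1>0$ and $V_0=\min(\Sigma,V)$. By Lemma 3.1, the left-hand side is at least $-Cm$, so we may assume $m\le V_0/8$. Lemmas 2.1 and 3.1 also give

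$$\|g_s-g\|_{W^{1,1}(\Omega)}\le Cm.$$

Suppose first that $\int s\le\Sigma$. For a large constant $K$, put $\tau=Km$ and

$$A:=\{s^*=0,\ |g-\lambda^*|<\tau,\ |g_s-g|<\tau\}.$$

We claim that $|A|\ge2m$. This is clear if $|A|\ge V_0/4$. Otherwise, consider

$$\varphi:=\min\big((g-\lambda^*)_+,\tau\big)\,\big(1-|g_s-g|/\tau\big)_+.$$

By Chebyshev's inequality, $|\{|g_s-g|\ge\tau/2\}|\le V_0/4$ for large $K$. Thus $\varphi\ge\tau/2$ on a set of measure at least $V_0/2$, while $\varphi=0$ on $\{s^*=1\}$. Poincaré's inequality gives

$$c\tau\le\|\nabla\varphi\|_1\le\|\nabla g\|_\infty|A|+\|\nabla(g_s-g)\|_1\le C|A|+Cm.$$

For large $K$, the claim follows.

We can now choose $A'\subset A\cap\{s=0\}$ with $|A'|=\Sigma-\int s\le m$. The design $s+1_{A'}$ is feasible. By (6.2),

$$j^*\le j(s)+(\lambda^*+2\tau)|A'|,$$

which is the assertion. If $\int s>\Sigma$, we argue in the same way with $\{s^*=1\}$ and $(\lambda^*-g)_+$, and remove solid instead of adding it. ∎

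We call a set $A$ *one-sided* if $A\subset\{s^*=0\}$ or $A\subset\{s^*=1\}$. Let $s_A$ be the design obtained by switching $s^*$ on $A$. The next lemma shows that freezing the moments turns the negative bound of Lemma 6.2 into a positive one.

**Lemma 6.3** (Growth for frozen moments). *There are $c_1>0$ and $t_1\in(0,t_0]$ such that, for all $t\le t_1$ and all one-sided sets $A$,*

$$j_{v^*}(s_A)-j^*-\lambda^*\int_\Omega(s_A-s^*)\,dx\ge c_1|A|^2,\qquad\text{where }v^*=y(\bar\alpha s^*).\tag{6.3}$$

*Proof.* Put $L(A):=\int_A|g-\lambda^*|\,dx$ and $U:=\bar\alpha u^*/\sqrt2$, so that $|U|^2=\bar\alpha g$. Let $a=\bar\alpha s_A$. By Lemma 3.1, the left-hand side of (6.3) equals

$$L(A)-\big(1_AU,H_a(1_AU)\big).\tag{6.4}$$

The left-hand side in Lemma 6.2 is the same expression with $G_a$ in place of $H_a$.

*Step 1: Localization of Lemma 6.2.* By that lemma and (2.1), every one-sided set satisfies

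$$L(A)\ge\int_A\!\int_A\big(U(x)\cdot\Gamma(x-x')U(x')-C_2\big)\,dx\,dx'.$$

Apply this to the intersections of $A$ with the cubes of a grid of side $\ell\le1$. Sum over the cubes, using that $L$ is additive, and average over all translations of the grid. With $\omega(z):=\prod_i(1-|z_i|/\ell)_+$, we obtain

$$L(A)\ge\int_A\!\int_A\omega(x-x')\big(U(x)\cdot\Gamma(x-x')U(x')-C_2\big)\,dx\,dx'.\tag{6.5}$$

At most $C\ell^{-d}$ cubes meet $\Omega$. By the Cauchy–Schwarz inequality,

$$\int_A\!\int_A\omega(x-x')\,dx\,dx'\ge c\ell^d|A|^2.\tag{6.6}$$

*Step 2: For every $M>0$ and all sufficiently small $\ell$, there is a constant $C_{\ell,M}$ such that, for small $t$,*

$$\omega(z)\Gamma(z)-Z_{2t}(z)\ge\big(M\omega(z)-C_{\ell,M}\,t^{1/4}\big)I\qquad\text{for }0<|z|\le\operatorname{diam}D.\tag{6.7}$$

The smallest eigenvalue of $\Gamma(z)$ tends to infinity as $z\to0$. Take $\ell$ so small that $\Gamma\ge MI$ on $\operatorname{supp}\omega$. Since $1-\omega(z)\le C|z|/\ell$, we have $(1-\omega)|\Gamma|\le K_\ell$ for $|z|\le\operatorname{diam}D$.

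Choose $r_0\le1$ with $\Gamma\ge2(M+K_\ell)I$ on $B_{2r_0}(0)$. Everywhere, $\Gamma(z)\ge-C\log(2+|z|)I$, and the mass of $P_{2t}$ concentrates in $B_{r_0}(0)$ as $t\to0$. Hence, for small $t$ and $|z|\le r_0$,

$$\omega\Gamma-Z_{2t}=P_{2t}*\Gamma-(1-\omega)\Gamma\ge MI.$$

For $|z|>r_0$, inequality (6.7) follows from (2.3).

*Step 3: Conclusion.* Split $A$ into $A_1:=A\cap\{g\ge\lambda^*/2\}$ and $A_2:=A\setminus A_1$. Let $x,x'\in A_1$, and evaluate all kernels at $x-x'$. If $\omega>0$ and $\ell$ is small, the Lipschitz continuity of $U$ gives

$$\big|\tfrac12(U(x)+U(x'))\big|^2\ge\bar\alpha\lambda^*/4.$$

We apply (3.4) to the matrix in (6.7). For the second term of (3.4), we use $Z_{2t}\ge0$ and $|z|^2|\Gamma(z)|\le C$. This yields

$$U(x)\cdot(\omega\Gamma-Z_{2t})U(x')\ge\big(M\bar\alpha\lambda^*/4-C_3\big)\omega-C'_{\ell,M}\,t^{1/4},$$

with $C_3$ independent of $M$ and $\ell$.

Since $\lambda^*\ge c$, we can fix $M$ with $M\bar\alpha\lambda^*/4\ge C_2+C_3+1$. We then fix $\ell$. By (6.5) and (6.6) for $A_1$,

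$$L(A_1)-\big(1_{A_1}U,Z_{2t}*(1_{A_1}U)\big)\ge c|A_1|^2-Ct^{1/4}|A_1|^2.$$

By (2.3), the terms of $(1_AU,Z_{2t}*(1_AU))$ that involve $A_2$ are bounded by $Ct^{1/4}|A_2|$. On the other hand, $L(A_2)\ge\lambda^*|A_2|/2$. By Lemma 3.2, the expression (6.4) is therefore at least

$$c|A_1|^2+\big(\lambda^*/2-Ct^{1/4}\big)|A_2|-Ct^{1/4}|A|^2.$$

As $|A_2|\ge|A_2|^2/|\Omega|$, this proves (6.3) for small $t$. ∎

The first estimate below is commonly imposed as a hypothesis in bang-bang control; see, e.g., [6]. Here it holds for every global solution.

**Corollary 6.4.** *It holds $|\{|g-\lambda^*|\le\tau\}|\le C\tau$ for all $\tau>0$. The solid has finite perimeter in $\Omega$. On every mesh of boxes with diameter at most $h$, there is a cellwise constant binary design $s_h$ with $\|s_h-s^*\|_1\le Ch$.*

*Proof.* For small $t$, (6.3), (6.4) and (3.3) give $L(A)\ge c_1|A|^2/2$. Each of the two one-sided parts $A$ of $\{|g-\lambda^*|\le\tau\}$ satisfies $L(A)\le\tau|A|$. This proves the first claim, and it follows that $s^*=1_{\{g<\lambda^*\}}$ a.e.

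The functions $\min((\lambda^*-g)_+/\tau,1)$ converge to $s^*$ as $\tau\to0$ and are bounded in $W^{1,1}(\Omega)$. Hence the perimeter is finite. Finally, $g$ is Lipschitz, so every cell on which $s^*$ is not constant lies in $\{|g-\lambda^*|\le Ch\}$. ∎

**Theorem 6.5.** *Let Assumption 2 hold. There are $k$ and $C$, depending only on the flow data and on $V$, with the following property. For every $\varepsilon\in(0,1)$, a list of feasible binary designs is obtained from at most $C\varepsilon^{-2(k+1)}$ submodular minimizations on a mesh with at most $C\varepsilon^{-2d}$ cells. Every global solution of (6.1) is within $L^1$-distance $\varepsilon$ of a member of this list, and the best member satisfies $j\le j^*+\varepsilon$. The total effort is polynomial in $1/\varepsilon$.*

*Proof.* Since $c_1$ does not depend on $t$, we can fix $t\le t_1$ such that $\beta:=C_1\bar\alpha^2t^{1/4}/2\le c_1/2$. By (3.6), the function

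$$S_{v,\lambda}(s):=j_v(s)-\lambda\Big(\int s-\Sigma\Big)-\beta\Big(\int s-\Sigma\Big)^2$$

is submodular for all $v\in\mathcal V$ and $\lambda\in\mathbb R$. Let $\Lambda$ be the interval $[c,C]$ from Lemma 6.1. By (3.2) and Theorem 3.3, $S_{v,\lambda}(s)$ is Lipschitz in $(v,\lambda)\in\mathcal V\times\Lambda$, and in $s$ with respect to the $L^1$-norm.

Let $r\in(0,1)$. Take a uniform mesh with $O(r^{-d})$ cells of diameter at most $r$, and an $r$-net of $\mathcal V\times\Lambda$. For each net point, minimize $S_{v,\lambda}$ over the binary designs on this mesh, up to an error $r$. Then turn arbitrary fluid cells into solid until the design is feasible, and add it to the list.

Let $s^*$ be a global solution and $S^*:=S_{v^*,\lambda^*}$. Lemmas 6.3 and 4.2 give

$$S^*(s)\ge S^*(s^*)+\tfrac{c_1}4\|s-s^*\|_1^2\qquad\text{for all binary }s.$$

Let $s$ be the design computed at the net point closest to $(v^*,\lambda^*)$. Comparison with $s_h$ from Corollary 6.4 shows $S^*(s)\le S^*(s^*)+Cr$. Hence $\|s-s^*\|_1\le C\sqrt r$.

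Restoring feasibility changes $s$ by at most $C\sqrt r$ in $L^1$. By Lemma 3.1, the resulting design satisfies $j\le j^*+C\sqrt r$. It remains to choose $r$ as a small multiple of $\varepsilon^2$. ∎

*Remark 6.6.* Theorem 6.5 does not need exact state solves. The subproblems may be solved by the projected subgradient method for the Lovász extension [2]. On $N$ cells, an error $\tau$ in the function values changes each subgradient by at most $2N\tau$ in the $\ell^1$-norm. An accuracy that is polynomial in $\varepsilon$ is therefore sufficient.

## 7. Conclusion and Outlook.

For bounded inverse permeability and an interior design region, the total potential power is almost submodular once finitely many moments of the drag force are fixed. This yields global solutions with polynomial effort in two situations: for the unregularized binary problem with a volume constraint, and for arbitrary submodular regularizations at most volume prices.

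The results concern complexity and do not yet provide a practical solver. Our estimates give $k=O(\delta^{-2d(d+1)})$ in Section 4, and the constant in Theorem 5.1 grows at least exponentially with $k$. Several cases are not covered: design regions that touch $\partial D$, the limit $\bar\alpha\to\infty$, and other objectives. The same holds for arbitrary volume bounds when $R\neq0$, and for the sphere equality constraint of [9] at a finite penalty parameter. On the practical side, it would be useful to know how many moments are actually needed for benchmarks such as the double pipe.
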